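\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P_r}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{\bf A sharp order condition for almost sure global identification
of first-order dynamic panels with interactive effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the first-order autoregressive panel with $r\ge1$ interactive
effects, serially uncorrelated errors with unrestricted time-varying
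variances, and a fixed number $T>r$ of periods. Fix any autoregressive
coefficient, positive error variances and positive definite loading
covariance. We prove that the first two moments globally identify the
parameters for almost all factor paths if and only if $(T-r)^2\ge T+r+4$.
The best earlier sufficient condition was $T\ge2r+2$. The exact threshold
is $r+\sqrt{2r}+O(1)$ and exceeds the Ledermann bound by at most one
period, which answers a question of Bai and Mones. We also prove generic
global identification of ARMA$(p,q)$ panels with interactive effects when
the covariances outnumber the covariance parameters and $T\ge r+2(p+q)+3$.
\end{abstract}

\section{Introduction}

Let an outcome be observed for $N$ units over $T$ periods and suppose that
\begin{equation}\label{eq:model}
y_{it}=\alpha y_{i,t-1}+\delta_t+\lambda_i'f_t+\varepsilon_{it}.
\end{equation}
The $\delta_t$ are time effects, $f_t\in\R^r$ is a vector of latent factors,
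and $\lambda_i\in\R^r$ holds the loadings of unit $i$. The errors
$\varepsilon_{it}$ are serially uncorrelated, with variances $d_t$ that may
change freely over time. When $N$ is large and $T$ is fixed, quasi-likelihood
estimators use only the mean and the covariance matrix of
$(y_{i1},\dots,y_{iT})'$. We ask how many periods are needed for these moments
to determine the parameters.

In the static factor model the benchmark is the bound of
\citet{ledermann}, $(T-r)^2\ge T+r$, which says that there are at least as
many covariances as parameters. \citet{ar} gave a sufficient condition for
uniqueness that requires $T\ge2r+1$. \citet{shapiro} obtained generic local
identification under the Ledermann bound, and \citet{btb} obtained generic
global identification when the bound holds strictly. At equality there can be
two solutions, as in the example of \citet{ww}.

For the dynamic model \eqref{eq:model}, \citet{bai24} proves local
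identification under a modified Ledermann bound, while \citet{hps} caution that
global identification is not assured. The closest work to ours is
\citet{bm25}. They show that if $T\ge2(r+1)$, then for each fixed value of the
other parameters the model is globally identified for almost every factor
path. They ask whether the Ledermann bound plus one period would be enough.
Their sequel \citep{bm26} proves generic identification of ARMA$(1,q)$ panels
for $T\ge2r+2q+3$, so it too needs two periods per factor. \citet{hy} treat
panels with endogenous regressors, obtaining local identification and, under
further rank conditions, global identification.

We determine the exact threshold for \eqref{eq:model}. Let $1\le r<T$, and fix
any real $\alpha$, positive error variances and positive definite loading
covariance. The first two moments globally identify the model for almost every
factor path if and only if
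\begin{equation}\label{eq:order}
(T-r)^2\ \ge\ T+r+4 .
\end{equation}
This inequality says that the covariances outnumber the covariance parameters.
As in \citet{bm25}, only the factors have to be generic, so unit roots and
constant variances are covered. If the parameters outnumber the covariances,
$\alpha$ is almost surely not even locally identified. If the two numbers are
equal, $\alpha$ fails to be globally identified on a nonempty open set of
factor paths. Table~\ref{tab} compares the bounds. The number of periods
required by \citet{bm25} turns out to be minimal for $r\le2$ and can be reduced
for every $r\ge3$, asymptotically by half.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccccccccc}
Number of factors $r$ & 1&2&3&4&5&6&7&8&10&20\\ \hline
Static Ledermann bound & 3&5&6&8&9&10&12&13&15&27\\
Exact threshold \eqref{eq:order} & 4&6&7&8&10&11&12&13&16&28\\
\citet{bm25} & 4&6&8&10&12&14&16&18&22&42
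\end{tabular}
\caption{Smallest $T>r$ allowed by each condition.}\label{tab}
\end{table}

The argument of \citet{bm25} uses minors of order $r+1$ that avoid the
diagonal, and there are none when $T<2r+2$. We instead bound the dimension of
the set of factor paths that admit a second solution. Dimension arguments of
this kind come from the static literature (\citealp{btb}; see also
\citealp{stanton}). Two features of the present problem need additional work.
The idiosyncratic covariance matrices form a nonlinear family, and the true
loading covariance and error variances are held fixed, so they cannot be
perturbed.

The method extends to the ARMA$(p,q)$ panel of \citet{bm26}. Those authors
maintain generic identification as an assumption when
$T\ge2(r+p+q+1)-\min\{p,q\}$. They prove it for $p=1$ and indicate that their
argument can be extended. For $r\ge1$ and $p+q\ge1$ we prove generic
identification under their bound. We also prove it whenever
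$T\ge r+2(p+q)+3$ and the covariances outnumber the covariance parameters.

Section~\ref{sec2} sets up the problem. Section~\ref{sec3} proves that
\eqref{eq:order} is sufficient and necessary. Section~\ref{sec4} treats ARMA
dynamics, and Section~\ref{sec5} concludes. The appendices contain the
remaining proofs.

\section{Framework}\label{sec2}

\subsection{The model in matrix notation}

We adopt the setting of \citet{bai24} and \citet{bm25}. The equation for the
first period is replaced by the linear projection of $y_{i1}$ on
$(1,\lambda_i')$, written $y_{i1}=\delta_1+\lambda_i'f_1+\varepsilon_{i1}$. The
loadings are centered and have limiting cross-sectional covariance $\Psi$. The
vector $\varepsilon_i=(\varepsilon_{i1},\dots,\varepsilon_{iT})'$ is
uncorrelated with $\lambda_i$ and has mean zero and covariance
$D=\diag(d_1,\dots,d_T)$. Put $F=(f_1,\dots,f_T)'$, and let $\Gamma$ be the
lower triangular matrix with $\Gamma_{ts}=\alpha^{t-s}$ for $t\ge s$, where
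$0^0=1$. Then $y_i=\Gamma(\delta+F\lambda_i+\varepsilon_i)$. Its mean is
$\Gamma\delta$ and its covariance matrix is
\begin{equation}\label{eq:Sigma}
\Sigma(\theta)=\Gamma(F\Psi F'+D)\Gamma',\qquad \theta=(\alpha,D,\Psi,F).
\end{equation}
Sampling assumptions enter only through these two formulas.

\subsection{Global identification of the model}

Because $\delta$ is unrestricted, the mean says nothing about $\theta$, and it
determines $\delta$ once $\alpha$ is known. We therefore call two parameter
values \emph{equivalent} if they give the same matrix \eqref{eq:Sigma}. We say
that $\theta$ is \emph{globally identified} if no other admissible value is
equivalent to it. This holds exactly when $\theta$ is the only maximizer of the
population Gaussian quasi-likelihood. With Gaussian loadings and errors it is
identification in the sense of \citet{rothenberg}.

Let $\PP$ denote the symmetric positive semidefinite matrices of rank at most
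$r$, with the size given by the context. Tildes mark alternative parameter
values. An equivalent value provides a solution of
\begin{equation}\label{eq:equiv}
\Gamma(F\Psi F'+D)\Gamma'=\tilde\Gamma(\tilde P+\tilde D)\tilde\Gamma',
\qquad \tilde\alpha\in\R,\quad \tilde D\text{ diagonal},\quad \tilde P\in\PP,
\end{equation}
with $\tilde P=\tilde F\tilde\Psi\tilde F'$. Our uniqueness result covers all
solutions of \eqref{eq:equiv}, including those with fewer factors or with
nonpositive entries in $\tilde D$.

\subsection{Assumptions, definitions, and useful results}

\begin{assumption}\label{a1}
$1\le r<T$. We write $m=T-r$.
\end{assumption}

\begin{assumption}\label{a2}
$\alpha\in\R$, the matrices $D$ and $\Psi$ are positive definite, and
$F=(I_r,F_2')'$ with $F_2\in\R^{m\times r}$. Parameter values with these
properties are called \emph{admissible}.
\end{assumption}

\begin{definition}
Fix all parameters other than $F_2$. A property holds \emph{almost surely} if
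it holds for Lebesgue-almost every $F_2\in\R^{m\times r}$, or equivalently with
probability one under every absolutely continuous law for $F_2$.
\end{definition}

The matrix $\Sigma(\theta)$ has $\binom{T+1}2$ distinct entries, and $\theta$
has $1+T+\binom{r+1}2+mr$ free coordinates. The difference is the integer
\begin{equation}\label{eq:nu}
\nu=\binom{m+1}2-T-1=\binom m2-r-1=\frac{(T-r)^2-(T+r+2)}2 .
\end{equation}
Thus \eqref{eq:order} is the condition $\nu\ge1$.

A subset of $\R^n$ is \emph{semialgebraic} if it is a finite union of sets
defined by finitely many polynomial equations and inequalities. A map is
semialgebraic if its graph is. By the Tarski--Seidenberg theorem, projections
of semialgebraic sets are semialgebraic, and all sets whose dimension we use
below are of this type. The \emph{codimension} of $\mathcal X\subset\R^n$ is
$n-\dim\mathcal X$, with $\dim\emptyset=-\infty$. For the next lemma see
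\citet[Section~2.8]{bcr} and \citet[Chapter~4, Section~1]{vdd}.

\begin{lemma}\label{lem:dim}
For semialgebraic sets and maps the following hold.
\begin{enumerate}
\item[(i)] The dimension of a finite union is the largest of the dimensions,
and the dimension of a product is their sum.
\item[(ii)] $\dim g(\mathcal X)\le\dim\mathcal X$, with equality if $g$ is
injective. If all fibers of $g$ have dimension at most $e$, then
$\dim\mathcal X\le\dim g(\mathcal X)+e$.
\item[(iii)] A subset of $\R^n$ has dimension less than $n$ if and only if it
lies in the zero set of a nonzero polynomial. It is then Lebesgue-null.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:union}
Let $\mathcal A$ and $\mathcal I\subset\mathcal A\times\R^n$ be semialgebraic.
Suppose that each section $\mathcal I_a=\{x:(a,x)\in\mathcal I\}$ has
codimension greater than $\dim\mathcal A$. Then
$\bigcup_{a\in\mathcal A}\mathcal I_a$ lies in the zero set of a nonzero
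polynomial.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:dim}(ii), applied to the projection on $\mathcal A$, gives
$\dim\mathcal I<n$. The union is the projection of $\mathcal I$ on $\R^n$, so
parts (ii) and (iii) finish the proof.
\end{proof}

We also need the following standard facts about matrices.

\begin{lemma}\label{lem:la}
\begin{enumerate}
\item[(i)] If $X$ and $Y$ have $h$ columns and $XX'=YY'$, then $Y=XO$ for an
orthogonal $O$. The orthogonal $h\times h$ matrices form a set of dimension
$\binom h2$.
\item[(ii)] A symmetric matrix of rank $k$ has a nonsingular principal
$k\times k$ submatrix.
\item[(iii)] A symmetric matrix with a nonsingular principal block is congruent
to the direct sum of that block and its Schur complement.
\item[(iv)] For $1\le a\le b$, the linearly dependent $a$-tuples of vectors in
$\R^b$ form a set of codimension $b-a+1$.
\end{enumerate}
\end{lemma}

\section{Global identification}\label{sec3}

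\subsection{Overview of the proof}

Put $G=\Gamma^{-1}\tilde\Gamma$. This matrix is lower triangular with unit
diagonal, and for $t>s$
\begin{equation}\label{eq:G}
G_{ts}=(\tilde\alpha-\alpha)\tilde\alpha^{t-s-1},\qquad
(G^{-1})_{ts}=(\alpha-\tilde\alpha)\alpha^{t-s-1}.
\end{equation}
Equation \eqref{eq:equiv} can be written as
\begin{equation}\label{eq:Delta}
F\Psi F'-\Delta=G\tilde PG',\qquad
\Delta=\Delta(\tilde\alpha,\tilde D)=G\tilde DG'-D .
\end{equation}
The matrix $\Delta$ does not involve the factors. We first fix $\Delta\ne0$
and count the restrictions that $F\Psi F'-\Delta\in\PP$ places on $F_2$. We
then count the alternatives $(\tilde\alpha,\tilde D)$ for which $\Delta$ has a
given rank. When $\nu\ge1$, the first count exceeds the second at every
possible rank. This gives our main result.

\begin{theorem}\label{thm:suff}
Let Assumptions~\ref{a1}--\ref{a2} hold, and suppose that
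$(T-r)^2\ge T+r+4$. Fix any admissible $(\alpha,D,\Psi)$. For all $F_2$ outside
the zero set of a nonzero polynomial, the only solution of \eqref{eq:equiv} is
\[
\tilde\alpha=\alpha,\qquad\tilde D=D,\qquad\tilde P=F\Psi F'.
\]
In particular, $\theta$ is almost surely globally identified, and almost surely
no model with fewer than $r$ factors has covariance matrix $\Sigma(\theta)$.
\end{theorem}

The condition cannot be weakened at any value of $(\alpha,D,\Psi)$, even if
only $\alpha$ is of interest.

\begin{theorem}\label{thm:nec}
Let Assumptions~\ref{a1}--\ref{a2} hold, and fix any admissible
$(\alpha,D,\Psi)$.
\begin{enumerate}
\item[(i)] If $\nu<0$, then almost surely every $\tilde\alpha$ in some
neighborhood of $\alpha$ belongs to an admissible value equivalent to $\theta$.
\item[(ii)] If $\nu=0$, then for all $F_2$ in a nonempty open set there is an
admissible value equivalent to $\theta$ with $\tilde\alpha\ne\alpha$.
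\end{enumerate}
\end{theorem}

Together the two theorems answer the question in Section~5 of \citet{bm25}.

\begin{corollary}\label{cor}
Under Assumptions~\ref{a1}--\ref{a2}, and for each admissible
$(\alpha,D,\Psi)$, the parameter $\theta$ is almost surely globally identified
if and only if
\[
T\ \ge\ T^*(r)=r+\Bigl\lceil\tfrac12\bigl(1+\sqrt{8r+17}\bigr)\Bigr\rceil .
\]
Let $T_L(r)$ be the least $T>r$ satisfying the Ledermann bound. Then
$T^*(r)=T_L(r)+1$ if $r$ or $r+1$ is a triangular number, and $T^*(r)=T_L(r)$
otherwise.
\end{corollary}

\begin{proof}
By \eqref{eq:nu}, $\nu\ge1$ means $\binom m2\ge r+2$, which is $T\ge T^*(r)$.
The Ledermann bound reads $\binom m2\ge r$. Let $m_0\ge2$ be its least positive
solution, so that $\binom{m_0}2$ is the least triangular number not below $r$.
Then $\binom{m_0}2\ge r+2$ unless $r$ or $r+1$ is triangular, and always
$\binom{m_0+1}2=\binom{m_0}2+m_0\ge r+2$.
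\end{proof}

\subsection{Intermediate results}

The four propositions of this subsection are proved in Appendix~\ref{apA}. For
positive integers $m$ and $h$ define
\[
c_m(h)=mh-\binom h2=m+(m-1)+\dots+(m-h+1).
\]
The first proposition counts restrictions on the factors. It holds for every
$\Psi$, which is why the loading covariance need not be generic.

\begin{proposition}\label{p:codim}
Let $\Psi$ be positive definite and let $\Delta$ be any symmetric $T\times T$
matrix of rank $k\ge1$. For each integer $h$ with $1\le h\le\lceil k/2\rceil$,
the set
\[
\mathcal Z(\Delta)=\{F_2\in\R^{m\times r}:F\Psi F'-\Delta\in\PP\}
\]
has codimension at least $c_m(h)$.
\end{proposition}

The next two propositions count alternatives. The \emph{graph} of a symmetric
$T\times T$ matrix $A$ has vertices $1,\dots,T$ and an edge between $s\ne t$
whenever $A_{st}\ne0$.

\begin{proposition}\label{p:diag}
Let $A$ be a symmetric $T\times T$ matrix. The set
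$\{x\in\R^T:\rank(A-\diag(x))=k\}$ has dimension at most $k$. If the graph of
$A$ is connected and $1\le k\le T-2$, its dimension is at most $k-1$.
\end{proposition}

A wrong value of the autoregressive coefficient always produces a connected
graph. The dimension saved in Proposition~\ref{p:diag} then offsets the one
contributed by $\tilde\alpha$.

\begin{proposition}\label{p:strata}
Fix admissible $(\alpha,D)$ and $k\ge1$, and let
\[
\mathcal A_k=\{(\tilde\alpha,\tilde d_1,\dots,\tilde d_T)\in\R^{T+1}:
\rank\Delta(\tilde\alpha,\tilde D)=k\}.
\]
Then $\dim\mathcal A_k\le k+1$. If $k\le T-2$, then $\dim\mathcal A_k\le k$.
\end{proposition}

The last proposition is used to construct equivalent values. Put
$E=(I_r,0)'\in\R^{T\times r}$. For $K\in\R^{T\times m}$ and
$\Delta=\Delta(\tilde\alpha,\tilde D)$ with $\Psi-E'\Delta E$ nonsingular,
define the symmetric $m\times m$ matrix
\begin{equation}\label{eq:E}
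\mathcal E(\tilde\alpha,\tilde D;K)
=K'\bigl\{\Delta+\Delta E(\Psi-E'\Delta E)^{-1}E'\Delta\bigr\}K .
\end{equation}

\begin{proposition}\label{p:schur}
Let $\theta$ be admissible, and let $K$ have rank $m$ with $K'F=0$. Suppose
that $\tilde D$ and $\Psi-E'\Delta E$ are positive definite and that
$\mathcal E(\tilde\alpha,\tilde D;K)=0$. Then there are $\tilde\Psi$ and
$\tilde F$ such that $(\tilde\alpha,\tilde D,\tilde\Psi,\tilde F)$ is
admissible and equivalent to $\theta$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:suff}}

\begin{proof}
Take a solution of \eqref{eq:equiv} and let $k=\rank\Delta$. By
\eqref{eq:Delta} we have $F_2\in\mathcal Z(\Delta)$ and $k\le\min\{2r,T\}$. For
$1\le k\le\min\{2r,T\}$ put $h=\min\{\lceil k/2\rceil,m\}$. We claim that
\begin{equation}\label{eq:key}
\dim\mathcal A_k<c_m(h).
\end{equation}
If $h<m$, then $k\le2h$ and $k\le2r$, so $k\le h+r$. Recall also that $\nu\ge1$
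means $\binom{m+1}2\ge T+2$. We apply Proposition~\ref{p:strata} in three cases.

\emph{Case 1: $h\le m-2$.} Here $k\le T-2$, so $\dim\mathcal A_k\le k\le2h$.
Each of the $h$ terms of $c_m(h)$ is at least $3$, so $c_m(h)>2h$.

\emph{Case 2: $h=m-1$.} Here $k\le T-1$, so $\dim\mathcal A_k\le T$, while
$c_m(h)=\binom{m+1}2-1\ge T+1$.

\emph{Case 3: $h=m$.} Here $\dim\mathcal A_k\le T+1$, while
$c_m(h)=\binom{m+1}2\ge T+2$.

This proves \eqref{eq:key}. The set of $(\tilde\alpha,\tilde D,F_2)$ with
$(\tilde\alpha,\tilde D)\in\mathcal A_k$ and
$F_2\in\mathcal Z(\Delta(\tilde\alpha,\tilde D))$ is semialgebraic. By
Proposition~\ref{p:codim}, \eqref{eq:key} and Lemma~\ref{lem:union}, the values
of $F_2$ that occur in it lie in the zero set of a nonzero polynomial. Take the
product of these polynomials over $k$. Outside the zero set of the product,
every solution has $\Delta=0$, that is, $G\tilde DG'=D$.

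The $(1,1)$ entry of this equation gives $\tilde d_1=d_1>0$, and the $(2,1)$
entry then gives $\tilde\alpha=\alpha$. Hence $G=I_T$, $\tilde D=D$ and
$\tilde P=F\Psi F'$. This last matrix has rank $r$, its leading block is
$\Psi$, and its lower left block is $F_2\Psi$. It therefore determines $\Psi$
and $F_2$.
\end{proof}

\emph{The case $r=3$, $T=7$.} This is the smallest identified model not covered
by \citet{bm25}. We have $m=4$, and $\Delta\ne0$ can have rank $1,\dots,6$. The
corresponding alternatives form sets of dimension at most $1,2,3,4,5,7$. Each
alternative confines $F_2$ to a set of codimension at least $4,4,7,7,9,9$,
respectively. The second list exceeds the first in every position.

\subsection{Proof of Theorem \ref{thm:nec}}

Write $k_1',\dots,k_T'$ for the rows of $K$, and $e_1,\dots,e_m$ for the
standard basis of $\R^m$.

\begin{proof}[Proof of part (i)]
Take $K=(-F_2,I_m)'$. At $(\tilde\alpha,\tilde D)=(\alpha,D)$ we have
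$\Delta=0$, $\mathcal E=0$ and
$\partial\mathcal E/\partial\tilde d_t=k_tk_t'$. The last $m$ vectors $k_t$ are
$e_1,\dots,e_m$, and the first $r$ are the columns of $-F_2$.

Since $\nu<0$ means $r\ge\binom m2$, we can choose $F_2$ so that every
$e_i+e_j$ with $i<j$ occurs among the $k_t$. The matrices $k_tk_t'$ then span
the symmetric $m\times m$ matrices. Spanning is guaranteed by the nonvanishing
of a minor that is polynomial in $F_2$, so it holds almost surely.

For any such $F_2$, the implicit function theorem gives a solution
$\tilde D(\tilde\alpha)$ of $\mathcal E=0$ for all $\tilde\alpha$ near
$\alpha$. It is continuous in $\tilde\alpha$, and $\tilde D(\alpha)=D$. On a
smaller neighborhood, $\tilde D$ and $\Psi-E'\Delta E$ are positive definite,
and Proposition~\ref{p:schur} applies.
\end{proof}

When $\nu=0$, the system $\mathcal E=0$ has as many equations as unknowns, and
counting does not reveal whether it has a second admissible root. We construct
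one for paths in which $f_{T-1}$ is large.

\begin{proof}[Proof of part (ii)]
Now $\binom{m+1}2=T+1$ and $r=\binom m2-1\ge1$. Hence $m\ge3$ and $T\ge5$.

\emph{Step 1: rescale the equations.} Let $K_\epsilon$ be the matrix $K$ with
row $T-1$ multiplied by $\epsilon$. For $\epsilon>0$ and unknowns
$(x,z)\in\R\times\R^T$, set
\[
\tilde\alpha=\alpha+\epsilon x,\qquad
\tilde d_t=d_t+\epsilon z_t\quad(t\ne T-1),\qquad
\tilde d_{T-1}=d_{T-1}+z_{T-1}/\epsilon .
\]
Let $Z=\diag(z_1,\dots,z_{T-2},0,z_T)$, and let $g=(0,\dots,0,1,\epsilon x)'$
be column $T-1$ of $G$. Then
\[
\Delta=\epsilon\Delta_1+\epsilon^{-1}z_{T-1}gg',\qquad
\Delta_1=\epsilon^{-1}\{G(D+\epsilon Z)G'-D\}.
\]
By \eqref{eq:G}, $\Delta_1$ is a polynomial in $(x,z,\epsilon)$. At
$\epsilon=0$ it equals $xJ+Z$, where $J$ is symmetric with zero diagonal and
$J_{ts}=\alpha^{t-s-1}d_s$ for $t>s$.

Since $T-1>r$, we have $E'g=0$. Also $K_\epsilon'g=\epsilon w$, where
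$w=k_{T-1}+xk_T$. Therefore $\epsilon^{-1}\mathcal E(\tilde\alpha,\tilde
D;K_\epsilon)$ equals
\[
\Phi(x,z;\epsilon,K)=K_\epsilon'\bigl\{\Delta_1+\epsilon\Delta_1E
(\Psi-\epsilon E'\Delta_1E)^{-1}E'\Delta_1\bigr\}K_\epsilon+z_{T-1}ww'.
\]
This expression is smooth near every point with $\epsilon=0$, and
\begin{equation}\label{eq:limit}
\Phi(x,z;0,K)=xY+\sum_{t\ne T-1}z_tk_tk_t'+z_{T-1}ww',\qquad Y=K_0'JK_0 .
\end{equation}
The matrix $Y$ does not depend on $k_{T-1}$.

\emph{Step 2: find a nondegenerate zero of \eqref{eq:limit} with $x\ne0$.}
Consider the vectors $e_i$, $1\le i\le m$, and the vectors $e_i+e_j$ with $i<j$
and $(i,j)\notin\{(1,2),(1,3)\}$. There are $\binom{m+1}2-2=T-1$ of them. Set
$k_1=\rho e_1$, $k_2=\rho e_3$ and $k_T=e_2$, where $\rho>0$, and assign the
other $T-4$ vectors to $k_3,\dots,k_{T-2}$. The matrices $k_tk_t'$, $t\ne T-1$,
are then a basis of
\[
\mathcal U=\{A\in\R^{m\times m}:A=A',\ A_{12}=A_{13}=0\}.
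\]
As $J_{21}=d_1$, we have $Y_{13}=d_1\rho^2+O(\rho)$ as $\rho\to\infty$. Fix
$\rho$ so that $Y_{13}\ne0$.

Put $x=1$ and $z_{T-1}=1$, and choose $k_{T-1}$ so that
$w=e_1-Y_{12}e_2-Y_{13}e_3$. Then $Y+ww'\in\mathcal U$, so the remaining $z_t$
can be chosen to make \eqref{eq:limit} vanish.

The derivatives of \eqref{eq:limit} with respect to these $z_t$ span
$\mathcal U$. The derivatives with respect to $x$ and $z_{T-1}$ are
$Y+we_2'+e_2w'$ and $ww'$. Their $(1,2)$ and $(1,3)$ entries form the rows of
\[
\begin{pmatrix}Y_{12}+1&Y_{13}\\-Y_{12}&-Y_{13}\end{pmatrix},
\]
whose determinant is $-Y_{13}\ne0$. The Jacobian in $(x,z)$ is therefore
nonsingular.

\emph{Step 3: return to $\epsilon>0$.} By the implicit function theorem, $\Phi$
has a zero close to the one just found for all small $\epsilon$ and all $K$ in
an open neighborhood $\mathcal K$ of the chosen matrix. Shrink $\mathcal K$ if
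necessary and fix a small $\epsilon>0$. For every $K\in\mathcal K$ this zero
then has $x\ne0$ and $z_{T-1}>0$, and both $\tilde D$ and
$\Psi-E'\Delta E=\Psi-\epsilon E'\Delta_1E$ are positive definite.

The set $\mathcal O=\{K_\epsilon:K\in\mathcal K\}$ is open and nonempty, so it
contains a matrix whose bottom $m\times m$ block $C$ is nonsingular.
Consequently $\{F_2:(-F_2,I_m)'C\in\mathcal O\}$ is open and nonempty. For each
$F_2$ in this set, the matrix $(-F_2,I_m)'C$ has rank $m$ and its columns are
orthogonal to those of $F$. Proposition~\ref{p:schur} gives an admissible
equivalent value with $\tilde\alpha=\alpha+\epsilon x\ne\alpha$.
\end{proof}

\begin{remark}
The case $\nu=0$ occurs for $(r,T)=(2,5),(5,9),(9,14),\dots$. Part (ii) rules
out almost sure identification there. It does not assert failure for almost
every $F_2$.
\end{remark}

\section{ARMA dynamics}\label{sec4}

\subsection{The covariance structure}

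Let $p+q\ge1$, and replace \eqref{eq:model} by the model of \citet{bm26},
\[
y_{it}=\sum_{l=1}^p\phi_ly_{i,t-l}+\delta_t+\lambda_i'f_t
+\sum_{l=0}^q\beta_l\varepsilon_{i,t-l},\qquad t>p .
\]
Here $\beta_0=1$, and we set $\beta_l=0$ for $l\notin\{0,\dots,q\}$. The first
$p$ observations are projected on $(1,\lambda_i')$, leaving a residual vector
$\eta_i\in\R^p$ with unrestricted covariance $V_\eta$. For $p+1-q\le j\le T$
put
\[
d_j=\operatorname{Var}(\varepsilon_{ij}),\qquad
a_j=\operatorname{Cov}(\eta_i,\varepsilon_{ij}),\qquad
b_j=(\beta_{t-j})_{t=p+1}^T\in\R^{T-p}.
\]
Entry $s$ of $a_j$ is zero if $j>s$ and is otherwise a free parameter. Let $B$
be the $T\times T$ matrix with unit diagonal, with $B_{t,t-l}=-\phi_l$ for
$t>p$ and $1\le l\le p$, and with zeros elsewhere. The covariance matrix of
$y_i$ is
\begin{equation}\label{eq:arma}
B^{-1}(F\Psi F'+V)(B^{-1})',\qquad
V=\begin{pmatrix}V_\eta&\sum_ja_jb_j'\\
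\sum_jb_ja_j'&\sum_jd_jb_jb_j'\end{pmatrix},
\end{equation}
with $F$ and $\Psi$ as in Assumption~\ref{a2}. For all parameter values,
\begin{equation}\label{eq:band}
V_{st}=0\quad\text{whenever }t>\max\{p,s+q\}.
\end{equation}
Collect $\phi$, $\beta$, $V_\eta$, the $d_j$ and the free entries of the $a_j$
in a vector $\xi\in\R^{T+n}$, where
\begin{equation}\label{eq:n}
n=2q+\binom{p+1}2+\sum_{s=1}^p\max\{s+q-p,0\}\ \le\ 2q+\binom{p+1}2+pq .
\end{equation}

Some values of $\xi$ are not identified even without factors, for instance
because of common roots. We use the following explicit conditions. Let
$u_t\in\R^p$ consist of the first $p$ entries of column $t$ of
$B^{-1}V(B^{-1})'$, and put $\tau=p+q+1$.

\begin{definition}
The vector $\xi$ is \emph{regular} if all $d_j$ are positive and
\begin{enumerate}
\item[(R1)] when $p\ge1$: $\phi_p\ne0$, and $u_{q+1},\dots,u_{q+p}$ are
linearly independent;
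\item[(R2)] when $q\ge1$: $\beta_q\ne0$, and
$d_\tau d_{\tau+1-l}\ne d_{\tau+1}d_{\tau-l}$ for $l=1,\dots,q$.
\end{enumerate}
\end{definition}

Condition (R2) requires some change in the variances over time. In return, we
do not require the moving average to be invertible.

\subsection{Global identification}

\begin{theorem}\label{thm:arma}
Let $r\ge1$ and $p+q\ge1$. Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] $T\ge r+2(p+q)+3$ and $(T-r)^2>T+r+2n$;
\item[(b)] $T\ge2(r+p+q+1)-\min\{p,q\}$.
\end{enumerate}
Fix a regular $\xi$ and a positive definite $\Psi$. Almost surely, the only
solution $(\tilde\xi,\tilde P)\in\R^{T+n}\times\PP$ of
\begin{equation}\label{eq:armaequiv}
B^{-1}(F\Psi F'+V)(B^{-1})'=\tilde B^{-1}(\tilde P+\tilde V)(\tilde B^{-1})'
\end{equation}
is $(\xi,F\Psi F')$. Moreover, almost every $\xi$ with positive $d_j$ is
regular, so model \eqref{eq:arma} is globally identified at Lebesgue-almost
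every parameter value.
\end{theorem}

The proof is in Appendix~\ref{apB}. Condition (b) is Assumption A6 of
\citet{bm26}, so for $r\ge1$ and $p+q\ge1$ the theorem proves their Assumption
A7. Condition (a) is less demanding when there are many factors. An ARMA$(1,1)$
panel with ten factors, for example, has $n=4$ and needs $T\ge17$ under (a),
against $T\ge25$ under (b).

\begin{remark}
The second inequality in (a) says that the covariances outnumber the covariance
parameters. If the opposite strict inequality holds, almost no parameter value
is identified. Indeed, the identified values form a semialgebraic set on which
the covariance map is injective, so its dimension is at most $\binom{T+1}2$.
For fixed $(p,q)$, large $r$ and $T>r$, the second inequality in (a) implies
the first. Only the case of equal counts is then left undecided. We do not
claim that the first inequality in (a) is necessary.
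\end{remark}

\section{Concluding remarks}\label{sec5}

In the first-order model, almost sure global identification from the first two
moments holds exactly when there is at least one overidentifying restriction.
The criterion is the same at every admissible value of the autoregressive
coefficient, the error variances and the loading covariance. Relative to the
static Ledermann bound, it requires at most one more period, and for most
values of $r$ none.

Our argument shows that the exceptional factor paths satisfy a polynomial
equation, but it does not display the polynomial, as the resultant of
\citet{bm25} does for longer panels. It also says nothing about particular null
sets of paths, such as those generated by additive individual effects. The
exact threshold for that case, and for ARMA panels with few factors, is not
determined here.

\appendix

\section{Proofs of intermediate results}\label{apA}

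\subsection*{Proof of Proposition \ref{p:codim}}

\begin{proof}
Partition $\Delta$ into blocks $\Delta_{ij}$, with $\Delta_{11}$ of size
$r\times r$. We may assume that $\mathcal Z(\Delta)$ is nonempty. Then
$\Psi-\Delta_{11}$ is positive semidefinite. Let $C$ be its positive
semidefinite square root, which may be singular and does not depend on $F_2$.

\emph{Step 1: reduce to one quadratic matrix equation.} Let
$F_2\in\mathcal Z(\Delta)$, and write $F\Psi F'-\Delta=\tilde H\tilde H'$ with
$\tilde H\in\R^{T\times r}$. By Lemma~\ref{lem:la}(i) we may rotate $\tilde H$
so that $\tilde H=(C,Y')'$ for some $Y\in\R^{m\times r}$. Comparing blocks
gives
\[
F_2=(YC+\Delta_{21})\Psi^{-1},\qquad F_2\Psi F_2'-\Delta_{22}=YY'.
\]
Substituting the first equation in the second, we obtain
\begin{equation}\label{eq:iso}
(Y,I_m)\,M\,(Y,I_m)'=0,\qquad
M=\begin{pmatrix}I_r&0\\0&\Delta_{22}\end{pmatrix}
-\begin{pmatrix}C\\\Delta_{21}\end{pmatrix}\Psi^{-1}
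\begin{pmatrix}C&\Delta_{12}\end{pmatrix}.
\end{equation}
Let $\mathcal Y$ be the set of solutions $Y$ of \eqref{eq:iso}. Since $F_2$ is
an affine function of $Y$, we have $\dim\mathcal Z(\Delta)\le\dim\mathcal Y$.

\emph{Step 2: $M$ has rank $k$.} In the symmetric matrix
\[
\begin{pmatrix}\Psi&C&\Delta_{12}\\C&I_r&0\\
\Delta_{21}&0&\Delta_{22}\end{pmatrix},
\]
the Schur complement of $\Psi$ is $M$. The Schur complement of $I_r$ is
$\Delta$, because $\Psi-C^2=\Delta_{11}$. By Lemma~\ref{lem:la}(iii),
$r+\rank M=r+k$.

\emph{Step 3: count the solutions.} Let
$\mathcal W=\{W\in\R^{m\times T}:WMW'=0\}$. One of $M$ and $-M$ has at least
$\lceil k/2\rceil\ge h$ positive eigenvalues, and is therefore congruent to
$\diag(I_h,M_2)$ for some symmetric $M_2$. After the corresponding linear
change of variables, $\mathcal W$ consists of the pairs
$(W_1,W_2)\in\R^{m\times h}\times\R^{m\times(T-h)}$ with
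\[
W_1W_1'=-W_2M_2W_2'.
\]
For each $W_2$, Lemma~\ref{lem:la}(i) confines $W_1$ to a set of dimension at
most $\binom h2$. Hence
\[
\dim\mathcal W\le m(T-h)+\binom h2=mT-c_m(h).
\]
Finally, let $A$ range over the nonsingular $m\times m$ matrices and $Y$ over
$\mathcal Y$. The map $(A,Y)\mapsto(AY,A)$ is injective and takes values in
$\mathcal W$. Thus $m^2+\dim\mathcal Y\le mT-c_m(h)$, which is
$\dim\mathcal Y\le mr-c_m(h)$.
\end{proof}

\subsection*{Proof of Proposition \ref{p:diag}}

\begin{proof}
By Lemma~\ref{lem:la}(ii), it is enough to fix an index set $S$ of size $k$ and
consider those $x$ in the set for which the principal submatrix of
$A-\diag(x)$ on $S$ is nonsingular. Its Schur complement vanishes. The diagonal
entries of that complement express each $x_t$, $t\notin S$, as a function of
$x_S=(x_t)_{t\in S}$. So $x\mapsto x_S$ is injective, and the dimension is at
most $k$.

Now let the graph be connected and $k\le T-2$. Among all paths that join two
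distinct vertices outside $S$, choose a shortest one, $t_0,t_1,\dots,t_l$. By
minimality, its interior vertices lie in $S$, and $A_{t_it_j}=0$ whenever
$j>i+1$. Let $S_0$ be the set of vertices of $S$ that are not on the path.

The minor of $A-\diag(x)$ with rows $S\cup\{t_0\}$ and columns $S\cup\{t_l\}$
has order $k+1$, so it must vanish. It is a polynomial in $x_S$ alone. Regard
it as a polynomial in the variables $x_t$, $t\in S_0$. The coefficient of
$\prod_{t\in S_0}x_t$ is, up to sign, the minor with rows $t_0,\dots,t_{l-1}$
and columns $t_1,\dots,t_l$. That submatrix is triangular, with determinant
$\prod_{i=1}^lA_{t_{i-1}t_i}\ne0$. Therefore $x_S$ lies in the zero set of a
nonzero polynomial, and the dimension is at most $k-1$.
\end{proof}

\subsection*{Proof of Proposition \ref{p:strata}}

\begin{proof}
For fixed $\tilde\alpha$ put $A=G^{-1}D(G^{-1})'$, so that
$\rank\Delta=\rank(A-\tilde D)$. By Proposition~\ref{p:diag}, the fiber of
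$\mathcal A_k$ over each $\tilde\alpha$ has dimension at most $k$. This gives
$\dim\mathcal A_k\le k+1$.

Suppose that $\tilde\alpha\ne\alpha$. If $\alpha\ne0$, then \eqref{eq:G} gives
$A_{t1}=(\alpha-\tilde\alpha)\alpha^{t-2}d_1\ne0$ for all $t\ge2$. If
$\alpha=0$, it gives $A_{t+1,t}=-\tilde\alpha d_t\ne0$ for all $t<T$. In both
cases the graph of $A$ is connected. When $k\le T-2$, the fibers over
$\tilde\alpha\ne\alpha$ thus have dimension at most $k-1$, and their union has
dimension at most $k$. The fiber over $\tilde\alpha=\alpha$ also has dimension
at most $k$.
\end{proof}

\subsection*{Proof of Proposition \ref{p:schur}}

\begin{proof}
The columns of $K$ are a basis of the null space of $F'$, and $F'E=I_r$. Hence
$(E,K)$ is nonsingular, and
\[
(E,K)'(F\Psi F'-\Delta)(E,K)=
\begin{pmatrix}\Psi-E'\Delta E&-E'\Delta K\\
-K'\Delta E&-K'\Delta K\end{pmatrix}.
\]
The leading block is positive definite and its Schur complement is
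$-\mathcal E=0$. So $F\Psi F'-\Delta$ is positive semidefinite of rank $r$,
with a positive definite leading $r\times r$ block. Since $G^{-1}$ is lower
triangular and nonsingular, $\tilde P=G^{-1}(F\Psi F'-\Delta)(G^{-1})'$ has the
same properties. Put $\tilde\Psi=\tilde P_{11}$ and
$\tilde F_2=\tilde P_{21}\tilde P_{11}^{-1}$. Then
$\tilde P=\tilde F\tilde\Psi\tilde F'$, the alternative is admissible, and
\eqref{eq:Delta} holds.
\end{proof}

\section{Proofs for the ARMA model}\label{apB}

\begin{lemma}\label{lem:rows}
Let $X$ be an $(r+e)\times r$ matrix with $e\ge1$. Suppose that some of its
rows, possibly none, are fixed and linearly independent, and that the others
are free. In the space of free entries:
\begin{enumerate}
\item[(i)] the set where $\rank X<r$ has codimension at least $e+1$;
\item[(ii)] for fixed $v\ne0$, the set where $\rank X=r$ and $v$ lies in the
column space of $X$ has codimension at least $e$;
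\item[(iii)] for fixed symmetric $\Delta$ of rank $k\ge1$ and
$1\le h\le\lceil k/2\rceil$, the set where $\rank X=r$ and $XX'-\Delta\in\PP$
has codimension at least $c_e(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $j$ rows are fixed. If $j=r$, the set in (i) is empty. Otherwise,
modulo the span of the fixed rows, the free rows form an unrestricted
$(r+e-j)\times(r-j)$ matrix. Its columns are dependent when $\rank X<r$, so (i)
follows from Lemma~\ref{lem:la}(iv).

If $\rank X=r$, some nonsingular $r\times r$ submatrix $X_1$ contains all the
fixed rows. There are finitely many choices of its row indices. By
Lemma~\ref{lem:dim}, it suffices to fix these indices and the value of $X_1$,
and to bound the codimension in the other $e$ rows. In (ii), the equation
$v=Xx$ determines $x$ through $X_1$, and $x$ must be nonzero. Each of the other
$e$ rows then satisfies one nontrivial linear equation. For (iii), reorder the
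indices so that $X_1$ comes first, and apply Proposition~\ref{p:codim} with
$F=XX_1^{-1}$ and $\Psi=X_1X_1'$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:arma}}

\begin{proof}
Each of (a) and (b) implies
\begin{equation}\label{eq:both}
m\ge2p+q+3,\qquad T\ge p+2q+2 .
\end{equation}
Put $Q=\tilde BB^{-1}$, $H=QF\Psi^{1/2}$ and $\Delta=\tilde V-QVQ'$. Then
\eqref{eq:armaequiv} reads
\[
HH'-\Delta=\tilde P\in\PP .
\]
The matrix $Q$ is lower triangular with unit diagonal, and it depends on the
alternative only through $\tilde\phi\in\R^p$. For fixed $\tilde\phi$, the first
$r$ rows of $H$ form a fixed nonsingular matrix, and the last $m$ rows are an
invertible affine function of $F_2$. We may therefore apply
Lemma~\ref{lem:rows} to sets of rows of $H$ and read the codimensions in the
space of $F_2$. Write $H_{\le t}$ and $H_{>t}$ for the rows with index at most
$t$ and greater than $t$. Let $\Delta_*$ be the principal submatrix of $\Delta$
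on $\{p+1,\dots,T\}$. When $p=0$, the arguments that exclude
$\tilde\phi\ne\phi$ are not needed.

\emph{Step 1: two preliminary facts.} For each $\tilde\phi$, the set where
$\rank H_{>p+q}<r$ has codimension at least $m-p-q+1>p$, by
Lemma~\ref{lem:rows}(i) and \eqref{eq:both}. By Lemma~\ref{lem:union}, almost
surely
\begin{equation}\label{eq:fullrank}
\rank H_{>p+q}=r\quad\text{for every }\tilde\phi .
\end{equation}
From now on we consider only such $F_2$.

The first $p$ rows of $B$ and of $\tilde B$ are those of the identity matrix.
Hence \eqref{eq:band} gives $u_t=\sum_l\phi_lu_{t-l}$ for $t>p+q$, and
\begin{equation}\label{eq:cross}
(\Delta_{1t},\dots,\Delta_{pt})'=\sum_{l=1}^p(\tilde\phi_l-\phi_l)u_{t-l},
\qquad t>p+q .
\end{equation}
By (R1) and the recursion for $u_t$, the vectors $u_{t-p},\dots,u_{t-1}$ are
linearly independent for each $t>p+q$. So the vector in \eqref{eq:cross}
depends only on $\tilde\phi$, and it is nonzero whenever $\tilde\phi\ne\phi$.

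\emph{Step 2: under (a), almost surely every solution has $\Delta_*=0$.} The
matrix $\tilde L=(\tilde b_{p+1},\dots,\tilde b_T)$ is lower triangular with
unit diagonal. We can write
\[
\Delta_*=\tilde L\{\diag(\tilde d_{p+1},\dots,\tilde d_T)-A\}\tilde L',
\]
where $A$ depends only on the $p+2q$ parameters $\tilde\phi$, $\tilde\beta$ and
$\tilde d_j$, $j\le p$. By Proposition~\ref{p:diag}, the values of
$(\tilde\phi,\tilde\beta,\tilde d)$ with $\rank\Delta_*=k$ form a set of
dimension at most $k+p+2q$. The same argument applies to $\Delta$, with
$\diag(I_p,\tilde L)$ in place of $\tilde L$ and with the diagonal of
$\tilde V_\eta$ adjoined to $\tilde d_{p+1},\dots,\tilde d_T$. It shows that
the values of $\tilde\xi$ with $\rank\Delta=k$ form a set of dimension at most
$k+n$.

Put $\mu=m-p\ge p+2q+3$. First let $k=\rank\Delta_*$ satisfy
$1\le k\le2\mu-2$, and put $h=\lceil k/2\rceil\le\mu-1$. A solution has
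$H_{>p}H_{>p}'-\Delta_*\in\PP$. By \eqref{eq:fullrank} and
Lemma~\ref{lem:rows}(iii), this confines $F_2$ to a set of codimension at least
\[
c_\mu(h)=2h+\sum_{j=0}^{h-1}(\mu-2-j)\ \ge\ k+\mu-2\ >\ k+p+2q .
\]
By Lemma~\ref{lem:union}, almost surely there is no such solution.

Next let $\rank\Delta_*\ge2\mu-1$. Put $k=\rank\Delta$ and
$h=\min\{\lceil k/2\rceil,m\}$, so that $h\ge\mu$. By
Lemma~\ref{lem:rows}(iii) applied to $H$, each such $\tilde\xi$ confines $F_2$
to a set of codimension at least $c_m(h)$. If $h=m$, the second inequality in
(a) gives $c_m(h)=\binom{m+1}2>T+n\ge k+n$. If $\mu\le h\le m-1$, then
$k\le2h$ and
\[
c_m(h)-2h\ \ge\ \sum_{j=0}^{\mu-1}(m-2-j)=\frac{\mu(m+p-3)}2
\ \ge\ (p+2q+3)(p+q)\ >\ n,
\]
where the last inequality follows from \eqref{eq:n}. In both cases
$c_m(h)>k+n$, and Lemma~\ref{lem:union} excludes these solutions almost surely.

\emph{Step 3: under (b), almost surely every solution has $\Delta_*=0$.} Here
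we use submatrices that avoid the band of $\tilde V$, an idea taken from
\citet{ar} and \citet{bm25,bm26}. Let
\[
\mathcal R=\{1,\dots,r+p+1\},\qquad\mathcal C=\{r+p+q+2,\dots,T\}.
\]
By (b), $|\mathcal C|\ge r+p+1$. By \eqref{eq:band}, the block
$\Delta_{\mathcal R\mathcal C}$ depends only on $\tilde\phi$. Fix
$\tilde\phi\ne\phi$. By \eqref{eq:cross}, this block has a nonzero column $v$.
A solution requires
$O=H_{\mathcal R}H_{\mathcal C}'-\Delta_{\mathcal R\mathcal C}$ to have rank at
most $r$.

The set where $v$ lies in the column space of $H_{\mathcal R}$ has codimension
at least $p+1$, by Lemma~\ref{lem:rows}(ii). Fix any other value of
$H_{\mathcal R}$. There is a vector $x$ with $x'H_{\mathcal R}=0$ and
$x'v\ne0$. The row space of $O$ then contains the nonzero vector
$x'\Delta_{\mathcal R\mathcal C}$, which does not depend on $H_{\mathcal C}$.
The first $r$ rows of $O$ must be linearly dependent modulo this vector. These
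rows are an invertible affine function of the free matrix $H_{\mathcal C}$, so
by Lemma~\ref{lem:la}(iv) the condition has codimension
$|\mathcal C|-r\ge p+1$. Thus each $\tilde\phi\ne\phi$ confines $F_2$ to a set
of codimension at least $p+1$. By Lemma~\ref{lem:union}, almost surely every
solution has $\tilde\phi=\phi$.

Now $Q=I_T$ and $\Delta=\tilde V-V$. Suppose that $\Delta_*\ne0$. Choose
$p<s\le t$ with $\Delta_{st}\ne0$ and with $j=t-s$ as large as possible. By
\eqref{eq:band}, $j\le q$. Take the rows $\mathcal R_1=\{s-r,\dots,s\}$ and the
columns $\mathcal C_1=\{t,\dots,t+r\}$, reducing indices modulo $T-p$ to the
range $\{p+1,\dots,T\}$. For any pair in $\mathcal R_1\times\mathcal C_1$ other
than $(s,t)$, the two indices are at distance $j+i$ or $T-p-j-i$ for some
$1\le i\le2r$. Both numbers exceed $j$, because (b) gives $T-p\ge2r+2q+2$. So
$\Delta_{st}$ is the only nonzero entry of $\Delta_{\mathcal R_1\mathcal C_1}$,
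and
\[
\det(F\Psi F'-\Delta)_{\mathcal R_1\mathcal C_1}
=\pm\Delta_{st}\,\det F_{\mathcal R_1\setminus\{s\}}\,\det\Psi\,
\det F_{\mathcal C_1\setminus\{t\}} .
\]
Every $r\times r$ minor of $F$ is a nonzero polynomial in $F_2$, so almost
surely none of them vanishes. The displayed minor of order $r+1$ is then
nonzero, which contradicts $\rank\tilde P\le r$.

\emph{Step 4: almost surely, $\Delta_*=0$ implies $\tilde\phi=\phi$ and
$\Delta=0$.} Write $\tilde P=\tilde H\tilde H'$ with
$\tilde H\in\R^{T\times r}$. Since $\Delta_*=0$, Lemma~\ref{lem:la}(i) allows
us to take $\tilde H_{>p}=H_{>p}$. The block of $\Delta$ with rows $s\le p$ and
columns $t>p+q$ then equals
\begin{equation}\label{eq:block}
(H_{\le p}-\tilde H_{\le p})H_{>p+q}' .
\end{equation}
If $\tilde\phi\ne\phi$, then by \eqref{eq:cross} this block has a nonzero row
that depends only on $\tilde\phi$. Its transpose lies in the column space of
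$H_{>p+q}$. By Lemma~\ref{lem:rows}(ii) and \eqref{eq:both}, this condition has
codimension at least $m-p-q>p$. So almost surely $\tilde\phi=\phi$. Then
\eqref{eq:block} vanishes by \eqref{eq:cross}, and \eqref{eq:fullrank} gives
$\tilde H=H$. Hence $\tilde P=F\Psi F'$ and $\tilde V=V$.

\emph{Step 5: $\tilde V=V$ determines the remaining parameters.} This is
immediate if $q=0$, so let $q\ge1$. For $0\le j\le q$ and $p<t\le T-j$,
\begin{equation}\label{eq:ma}
V_{t,t+j}=\sum_{i=0}^{q-j}\beta_i\beta_{i+j}d_{t-i}.
\end{equation}
The case $j=q$ shows that $\tilde\beta_q\ne0$ and that $\tilde d_t=\kappa d_t$
for $p<t\le T-q$, where $\kappa=\beta_q/\tilde\beta_q$. We prove by induction
on $l=0,\dots,q$ that
\[
\tilde\beta_l=\beta_l,\qquad\kappa\tilde\beta_{q-l}=\beta_{q-l}.
\]
Both equalities hold for $l=0$. For $l\ge1$, compare \eqref{eq:ma} for $V$ and
$\tilde V$ at $j=q-l$ and $t\in\{\tau,\tau+1\}$. By \eqref{eq:both}, all the
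dates $t-i$ lie in $\{p+1,\dots,T-q\}$. The terms with $0<i<l$ agree by the
induction hypothesis, which leaves
\[
(\beta_{q-l}-\kappa\tilde\beta_{q-l})d_t
+\beta_q(\beta_l-\tilde\beta_l)d_{t-l}=0,\qquad t=\tau,\tau+1 .
\]
By (R2) both coefficients vanish, and the induction is complete. Thus
$\tilde\beta=\beta$, and $l=q$ gives $\kappa=1$.

It remains to consider the $2q$ dates $j\le p$ and $j>T-q$. For $j\le p$, the
last nonzero entry of $b_j$ is at date $j+q\le p+q$. For $j>T-q$, its first
nonzero entry is at date $j>p+q$. These $2q$ vectors are therefore linearly
independent. The lower right block of $V$ now determines the remaining $d_j$.
The upper right block determines the $a_j$, which vanish for $j>p$. The upper
left block is $V_\eta$. Hence $\tilde\xi=\xi$.

\emph{Step 6: regularity is generic.} Conditions (R1) and (R2) require finitely
many polynomials in $\xi$ to be nonzero. Only for
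$\det(u_{q+1},\dots,u_{q+p})$ do we need to check that the polynomial does not
vanish identically. Take $V_\eta=I_p$ and all $a_j=0$. Then
$(u_1,\dots,u_p)=I_p$ and $u_t=\sum_l\phi_lu_{t-l}$ for all $t>p$, so the
determinant is $\pm\phi_p^q$. Almost every $\xi$ with positive $d_j$ is
therefore regular. The unidentified parameter values form a semialgebraic,
hence measurable, set, and Fubini's theorem shows that it is null.
\end{proof}

\end{document}
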